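# A short proof of compressed sensing off-the-grid by one Kaczmarz sweep

Claude

*Autonomous unpublished manuscript*

**Abstract**—Poon, Keriven and Peyré showed that a sparse measure with arbitrary signs can be stably recovered from a number of random measurements that is linear in the sparsity, up to logarithmic factors. Their setting has an admissible kernel, spikes separated in the Fisher metric, and features that are bounded or have light tails. We give a short, self-contained proof, in which their batched golfing scheme is replaced by one pass of a damped Kaczmarz iteration. The only probabilistic tool is Freedman's inequality, and the sampling bound contains one logarithm instead of a product of two.

## I. INTRODUCTION

Let $\mathcal X$ be a compact subset of $\mathbb R^d$ or the torus $\mathbb T^d$, and let $\mathcal M(\mathcal X)$ be its space of complex Radon measures. Consider smooth features $\varphi_\omega:\mathcal X\to\mathbb C$, indexed by a random parameter $\omega\in\Omega$ of law $\Lambda$ and normalised by $\mathbb E|\varphi_\omega(x)|^2=1$. Independent draws $\omega_1,\dots,\omega_m$ define

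$$\Phi\mu=\frac1{\sqrt m}\Big(\int\varphi_{\omega_k}\,d\mu\Big)_{k=1}^m .$$

The unknown measure is $\mu_0=\sum_{j=1}^s a_j\delta_{x_j}+\tilde\mu$, where $\tilde\mu$ is a model error that vanishes in the exactly sparse case. We observe $y=\Phi\mu_0+w$ with $\|w\|\le\delta$, and estimate $\mu_0$ by solving

$$\min_{\mu\in\mathcal M(\mathcal X)}\ |\mu|(\mathcal X)+\frac1{2\lambda}\|\Phi\mu-y\|^2. \tag{1}$$

### A. Previous works and contributions

Recovery is usually proved with a dual certificate, that is, a combination of the sampled features that interpolates the signs of the $a_j$ and has modulus below one elsewhere. Candès and Fernandez-Granda [4] built certificates from a kernel and its derivative. Tang et al. [5] treated random Fourier samples, assuming random signs. Poon, Keriven and Peyré introduced the Fisher metric to handle general features [3], and removed the assumption on the signs in [1, Theorem 2], whose proof is in [2].

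That proof extends the golfing scheme of Gross [6] and Candès and Plan [7]. The samples are split into batches of tuned sizes. Each batch is tested against three conditions, the first batch is treated separately, and failing batches are discarded. We know of no proof of the theorem by another route.

Our proof rests on one observation. Give each sampled feature a coefficient that is a linear function of its values and gradients at the spikes, the linear function being small and chosen from the earlier samples. The resulting sum is then a kernel expansion plus a small martingale, *whatever choices are made*. We can therefore devote the choices entirely to solving the interpolation equations, which a Kaczmarz iteration does. Table I summarises what this removes.

| | Golfing [2] | This paper |
|---|---|---|
| Samples | batches of tuned sizes | one at a time, by one formula |
| Failed steps | tested, discarded, counted | none: the residual never grows |
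| Concentration | several estimates per batch | one martingale inequality |
| Limit certificate | constructed and analysed first | not needed |
| Logarithms in $m$ | product of two | one |

**TABLE I.** The two constructions of the certificate.

Several ingredients are borrowed. Correcting a residual with fresh samples is Gross's idea, and [6] already discusses sequential schemes and martingale bounds as a possible refinement. The iteration is a damped randomized Kaczmarz method [9], with a step size of the kind used in gradient clipping [10]. Truncating the features and correcting an approximate certificate to an exact one follow [2], [3]; see also [8]. Lemma 1 is a version of the diagonal dominance argument of [2], [4], and the passage from certificates to error bounds is the standard one [2], [11], [12]. Our contribution is Lemma 2, together with a form of Lemma 1 that applies directly to its output. All of these steps are proved below.

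## II. THE FISHER METRIC

The announcement [1] abbreviates its hypotheses, so we spell them out, following [2], [3]. Let

$$K(x,x')=\mathbb E\big[\overline{\varphi_\omega(x)}\varphi_\omega(x')\big],\qquad H_x=\nabla_1\nabla_2K(x,x).$$

We take $K$ real and $H_x$ positive definite, and write $d_H$ for the Riemannian distance of $H$. Any two points of $\mathcal X$ are assumed to be joined in $\mathcal X$ by a minimising geodesic. We fix $R\ge1$ such that, for $0<t\le1$, the space $\mathcal X$ has a $t$-net of at most $(R/t)^d$ points. For the flat metrics of the three examples in [1], one can take $R=1+2\operatorname{diam}\mathcal X$.

Let $D_\ell f(x)$ be the $\ell$-th covariant derivative of $f$ in the orthonormal frame $H_x^{-1/2}$, and put $\|f\|_\ell=\sup_x\|D_\ell f(x)\|$, using operator norms. Ordinary derivatives and complex kernels are treated in Section IV-D. We use two facts from calculus.

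- **(G1)** Along a unit-speed geodesic, the second derivative of $f$ is $D_2f[v,v]$ for a real unit vector $v$.
- **(G2)** The function $x\mapsto\|D_\ell f(x)\|$ is $\|f\|_{\ell+1}$-Lipschitz for $d_H$.

Write $K^{(i\ell)}$ for $K$ with $D_i$ applied to the first variable and $D_\ell$ to the second. Since $K$ is symmetric and $K(x,x)=1$, both $K^{(10)}(x,x)$ and $K^{(01)}(x,x)$ vanish. Also $K^{(11)}(x,x)=I$. The map $x\mapsto\varphi_\cdot(x)\in L^2(\Lambda)$ preserves lengths of curves, so

$$1-K(x,x')=\tfrac12\mathbb E|\varphi_\omega(x)-\varphi_\omega(x')|^2\le\tfrac12d_H(x,x')^2. \tag{2}$$

**Assumption 1 (admissible kernel, separated spikes).** There are $r,\varepsilon_0,\varepsilon_2\in(0,1]$ and constants $B_{i\ell}$ with the following properties.

1) *Uniform bounds:* $\|K^{(i\ell)}(x,x')\|\le B_{i\ell}$ for $i\in\{0,1\}$ and $\ell\in\{0,2\}$.

2) *Local curvature:* $K^{(02)}(x,x')\preceq-\varepsilon_2I$ if $d_H(x,x')\le r$, and $|K(x,x')|\le1-\varepsilon_0$ if $d_H(x,x')\ge r$.

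3) *Separation:* the spikes are more than $2r$ apart, and whenever $x_j$ is a nearest spike to $x$,

$$\sum_{j'\ne j}\|K^{(i\ell)}(x_{j'},x)\|\le h:=\frac1{32}\min\Big(\frac{\varepsilon_0}{B_0},\frac{\varepsilon_2}{B_2}\Big)\qquad(i\le1,\ \ell\le2),$$

where $B_\ell=1+B_{0\ell}+B_{1\ell}$.

In terms of a kernel width $\Delta>2r$, condition 3) holds for any $s\le s_{\max}$ spikes that are $\Delta$-separated, provided $\|K^{(i\ell)}\|\le h/s_{\max}$ at distances of at least $\Delta/2$. Note that $h\le1/64$, since $B_{00}\ge1$.

**Assumption 2 (features).** For the given $m$ and $\rho\in(0,1)$, there are $L_0,\dots,L_3\ge1$ such that the set $\Omega_0=\{\omega:\|\varphi_\omega\|_\ell\le L_\ell\text{ for all }\ell\le3\}$ satisfies

$$\Lambda(\Omega_0^c)\le\frac\rho{2m},\qquad \mathbb E\big[\|\varphi_\omega\|_\ell^2\,\mathbf 1_{\Omega_0^c}\big]\le\frac hs\quad(\ell\le2).$$

For bounded features, this holds with $\Omega_0=\Omega$. The general form allows the unbounded features of the Gaussian and Laplace models.

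## III. RESULTS

Set $\varepsilon=\min(\varepsilon_0,\varepsilon_2)$, $L=\max_\ell L_\ell$, $L_{01}^2=L_0^2+L_1^2$, and

$$C_1=\frac{L_{01}^2}{h^2},\qquad C_2=L_{01}^2+\frac{L_0^2}{\varepsilon_0^2}+\frac{L_2^2}{\varepsilon_2^2},\qquad N=\frac{2RL}{\varepsilon}.$$

Let $V_j$ be the closed $d_H$-ball of radius $r$ about $x_j$. The partial transport cost between nonnegative measures is

$$\mathcal T^2_{d_H}(\mu,\nu)=\inf_{\mu',\nu'}\ W^2_{d_H}(\mu',\nu')+|\mu-\mu'|(\mathcal X)+|\nu-\nu'|(\mathcal X),$$

where $\mu',\nu'\ge0$ have equal mass and $W_{d_H}$ is the quadratic Wasserstein distance. The symbol $\lesssim$ hides only numerical constants.

**Theorem 1.** *In the setting of Section II, fix positions $x_j$ and arbitrary complex amplitudes $a_j$. Suppose that Assumptions 1 and 2 hold and that, with a large enough numerical constant,*

$$m\gtrsim s\Big(C_1\log\frac{2sd}\rho+C_2\log\frac{(sN)^d}\rho\Big). \tag{3}$$

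*Then, with probability at least $1-\rho$, for all $\tilde\mu$, all $\|w\|\le\delta$ and all $\lambda>0$, every solution $\hat\mu$ of (1) satisfies*

$$\mathcal T^2_{d_H}\Big(|\hat\mu|,\ \sum_{j=1}^s|\hat\mu|(V_j)\,\delta_{x_j}\Big)\lesssim\mathcal E,\qquad \max_j|\hat\mu(V_j)-a_j|\lesssim\mathcal E, \tag{4}$$

*where $\mathcal E=\varepsilon^{-1}\big(|\tilde\mu|(\mathcal X)+\delta^2/\lambda+\lambda s\big)$.*

For $\tilde\mu=0$ and $\lambda\sim\delta/\sqrt s$, we get $\mathcal E\sim\sqrt s\,\delta/\varepsilon$. This is the stability statement of [1, Theorem 2], with its dependence on $s$ made explicit. The factor $\sqrt s$ cannot be dropped in general (Remark 3). Model error and amplitude bounds are also treated in [2].

Condition (3) holds as soon as $m\gtrsim sC\log((sN)^d/\rho)$ with $C=C_1+C_2$. For $s\ge2$, it therefore holds in particular when $m\gtrsim sC\log(s)\log(N^d/\rho)$, which is the rate in [1].

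## IV. PROOF

We work with the truncated features $\phi_\omega=\mathbf 1_{\Omega_0}(\omega)\varphi_\omega$. For a function $f$, collect its values and gradients at the spikes in

$$Jf=\big(f(x_j),D_1f(x_j)\big)_{j=1}^s\in\mathbb C^{s(d+1)}.$$

For $z=(\alpha_j,\beta_j)_j$ in this space, let $|z|_\infty=\max_j\max(|\alpha_j|,\|\beta_j\|)$. Define

$$\gamma_\omega=J\phi_\omega,\qquad \Upsilon=\mathbb E[\gamma_\omega\gamma_\omega^*],\qquad g_z=\mathbb E\big[(\gamma_\omega^*z)\,\phi_\omega\big].$$

Then $Jg_z=\Upsilon z$ and $\|\gamma_\omega\|^2\le M:=sL_{01}^2$.

### A. Perturbed kernel expansions are certificates

Let $\mathcal X_j\supseteq V_j$ be the set of points for which $x_j$ is a nearest spike, and let $F=\mathcal X\setminus\bigcup_jV_j$. Define

$$c(x)=\tfrac12\varepsilon_2\,d_H(x,x_j)^2\ \text{ on }V_j,\qquad c(x)=\varepsilon_0\ \text{ on }F.$$

On $V_j$, local curvature and (G1) give $K(x_j,\cdot)\le1-c$, and (2) gives $K(x_j,\cdot)\ge0$. Together with the bound at distances beyond $r$, this yields

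$$|K(x_j,\cdot)|\le1-c\quad\text{on }\mathcal X_j. \tag{5}$$

Without truncation, $g_z$ would equal $\sum_j\kappa_{j,z}$, where

$$\kappa_{j,z}=\alpha_jK(x_j,\cdot)+\beta_j^\top K^{(10)}(x_j,\cdot).$$

We claim that

$$\|D_\ell(g_z-\kappa_{j,z})(x)\|\le4h|z|_\infty\qquad(x\in\mathcal X_j,\ \ell\le2). \tag{6}$$

Indeed, the other spikes contribute at most $2h|z|_\infty$, by separation. Truncation contributes at most

$$s|z|_\infty\,\mathbb E\big[(\|\varphi_\omega\|_0+\|\varphi_\omega\|_1)\|\varphi_\omega\|_\ell\,\mathbf 1_{\Omega_0^c}\big]\le2h|z|_\infty,$$

by Cauchy–Schwarz and Assumption 2.

At $x_j$, the function $\kappa_{j,z}$ has value $\alpha_j$ and normalised gradient $\beta_j$. Hence (6) gives $|\Upsilon z-z|_\infty\le4h|z|_\infty$. Applying this to eigenvectors of the Hermitian matrix $\Upsilon$, we obtain

$$\tfrac12I\preceq\Upsilon\preceq2I. \tag{7}$$

**Lemma 1.** *Let $u=(\sigma_j,0)_j$ with $|\sigma_j|\le1$. Suppose that $J\eta=u$ and that $\eta=g_z+e$ for some $z$, where*

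$$|Je|_\infty\le h,\qquad\|e\|_0\le\varepsilon_0/4,\qquad\|e\|_2\le\varepsilon_2/4. \tag{8}$$

*Then $|\eta-\sigma_jK(x_j,\cdot)|\le c/2$ on each $\mathcal X_j$. In particular, $|\eta|\le1-c/2$ on $\mathcal X$.*

*Proof.* From $u=\Upsilon z+Je$ we get $|z-u|_\infty\le4h|z|_\infty+h$. Since $h\le1/64$, it follows that $|z|_\infty\le5/4$ and $|z-u|_\infty\le6h$. Write

$$\psi:=\eta-\sigma_jK(x_j,\cdot)=\kappa_{j,z-u}+(g_z-\kappa_{j,z})+e.$$

For $x\in\mathcal X_j$ and $\ell\in\{0,2\}$, the uniform bounds, (6) and (8) give

$$\|D_\ell\psi(x)\|\le6h(B_{0\ell}+B_{1\ell})+5h+\varepsilon_\ell/4\le\varepsilon_\ell/2.$$

The case $\ell=0$ proves the claim on $F\cap\mathcal X_j$. The function $\psi$ and its gradient vanish at $x_j$, so the case $\ell=2$ and (G1) prove it on $V_j$. The last assertion follows from (5). ∎

### B. One sweep through the samples

Write $\phi_k,\gamma_k$ for $\phi_{\omega_k},\gamma_{\omega_k}$, and $\mathbb E_{k-1}$ for expectation given $\omega_1,\dots,\omega_{k-1}$. We use the following form of the matrix Freedman inequality [13, Corollary 1.3]. Let $Y_k$ be $d_1\times d_2$ matrices, with $Y_k$ determined by $\omega_1,\dots,\omega_k$, such that

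$$\|Y_k\|\le U,\qquad\|\mathbb E_{k-1}Y_kY_k^*\|\le W,\qquad\|\mathbb E_{k-1}Y_k^*Y_k\|\le W.$$

Then, except with probability at most $(d_1+d_2)\exp(-\xi)$,

$$\Big\|\sum_{k=1}^m(Y_k-\mathbb E_{k-1}Y_k)\Big\|\le2\sqrt{mW\xi}+2U\xi. \tag{9}$$

**Lemma 2.** *Fix $u$ with $0<\|u\|\le\sqrt s$, and assume (3). Except with probability at most $\rho/(4s)$, there is $p\in\mathbb C^m$ with $\|p\|\le30\sqrt s$ such that $\eta=m^{-1/2}\sum_kp_k\phi_k$ satisfies $J\eta=u$ and has the form $g_z+e$ with (8).*

*Proof.* Put $\theta=16\sqrt s/m$ and $q_0=u$. For $k=1,\dots,m$, define

$$\tau_k=\frac1{M+\|q_{k-1}\|/\theta},\qquad v_k=\tau_kq_{k-1},\qquad b_k=\gamma_k^*v_k,\qquad q_k=q_{k-1}-b_k\gamma_k.$$

The vector $v_k$ depends only on earlier samples, and $\|v_k\|\le\theta$. Hence $\mathbb E_{k-1}[b_k\phi_k]=g_{v_k}$. With $z=\sum_kv_k$ and $S=\sum_k(b_k\phi_k-g_{v_k})$, we have

$$\sum_kb_k\phi_k=g_z+S,\qquad J\sum_kb_k\phi_k=u-q_m. \tag{10}$$

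It remains to show that $S$ and $q_m$ are small, and to remove $q_m$. We apply (9) at the two levels

$$\xi_1=20\log(2sd/\rho),\qquad \xi_2=20\log((sN)^d/\rho).$$

By (3), both $M\xi_1/m$ and $M\xi_2/m$ are below any prescribed numerical constant.

*Step 1: the martingale is small.* We have $|b_k|\le\theta\sqrt M$ and, by (7), $\mathbb E_{k-1}|b_k|^2\le2\theta^2$. For fixed $x$ and $\ell\le2$, apply (9) to $Y_k=b_kD_\ell\phi_k(x)$, with $U=\theta\sqrt ML_\ell$ and $W=2\theta^2L_\ell^2$. For $\xi\in\{\xi_1,\xi_2\}$, it gives

$$\|D_\ell S(x)\|\le80L_\ell\sqrt{s\xi/m}.$$

Use this at the spikes, with $\ell\in\{0,1\}$ and $\xi=\xi_1$. By (3), $|JS|_\infty\le h/2$.

Use it also on a net of radius $\varepsilon/(1000sL^2)$, with $\ell\in\{0,2\}$ and $\xi=\xi_2$. The net can be chosen with at most $(sN)^{10d}$ points, and (3) gives $\|D_\ell S\|\le\varepsilon_\ell/8$ on it. Since $\|S\|_{\ell+1}\le2m\theta\sqrt ML\le46sL^2$ always holds, (G2) yields

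$$\|S\|_\ell\le3\varepsilon_\ell/16\qquad(\ell\in\{0,2\}).$$

*Step 2: the residual is small.* Let $t_k=\|q_k\|$. We have $q_k=(I-\tau_k\gamma_k\gamma_k^*)q_{k-1}$ and, inductively, $\tau_k\|\gamma_k\|^2<1$, so $t_k>0$. Put $Z_k=|\gamma_k^*q_{k-1}|^2/t_{k-1}^2$. Expanding the square gives $t_k^2\le t_{k-1}^2(1-\tau_kZ_k)$, and therefore

$$t_k-t_{k-1}\le-\tfrac12t_{k-1}\tau_kZ_k.$$

The function $\Psi(t)=M\log t+t/\theta$ is concave, and $t_{k-1}\Psi'(t_{k-1})=1/\tau_k$. Consequently

$$\Psi(t_k)\le\Psi(t_{k-1})-Z_k/2. \tag{11}$$

Now $0\le Z_k\le M$, and $\mathbb E_{k-1}Z_k\in[\frac12,2]$ by (7). Apply (9) to $Z_k$ and to $\gamma_k\gamma_k^*$, in both cases with $U=M$, $W=2M$ and $\xi=\xi_1$. Both deviations are at most $m/4$, so

$$\frac m4\le\sum_kZ_k\le3m,\qquad \frac m4I\preceq G:=\sum_k\gamma_k\gamma_k^*\preceq3mI. \tag{12}$$

Summing (11) gives $M\log(t_m/t_0)\le t_0/\theta-m/8\le-m/16$. Condition (3) implies $m/M\gtrsim h^{-2}+\log(sN)$ with a large constant. Thus

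$$t_m\le\sqrt s\,\exp\Big(-\frac m{16M}\Big)\le\frac h{4L}.$$

*Step 3: exact interpolation.* Set $b_k'=\gamma_k^*G^{-1}q_m$ and $f=\sum_kb_k'\phi_k$. Then $Jf=q_m$ and $\|b'\|^2=q_m^*G^{-1}q_m\le4t_m^2/m$. By Cauchy–Schwarz,

$$\|f\|_\ell\le L\sqrt m\,\|b'\|\le2Lt_m\le h/2\qquad(\ell\le2).$$

Take $p=\sqrt m\,(b+b')$. By (10), $J\eta=u$ and $\eta=g_z+e$ with $e=S+f$. Step 1 and the last display give (8). Since $|b_k|^2\le\theta^2Z_k$, (12) gives

$$\|p\|\le\sqrt3\,m\theta+2t_m\le30\sqrt s.$$

The exceptional probabilities sum to at most

$$10sd\exp(-\xi_1)+4d(sN)^{10d}\exp(-\xi_2)\le\rho/(4s).\qquad∎$$

### C. Proof of Theorem 1

Apply Lemmas 2 and 1 to $s+1$ choices of $\sigma$. The choice $\sigma_j=\overline{\operatorname{sign}(a_j)}$, with $\operatorname{sign}(0)=1$, gives a certificate $\eta$. The coordinate vectors of $\mathbb C^s$ give certificates $\eta_1,\dots,\eta_s$. With probability at least $1-\rho$, all these constructions succeed and every $\omega_k$ lies in $\Omega_0$. We work on this event, on which $\phi_k=\varphi_{\omega_k}$.

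Put $P=30\sqrt s$, $\zeta=\|\Phi\hat\mu-y\|$ and $Q=\int c\,d|\hat\mu|$. The integral of any of the certificates against $\hat\mu-\mu_0$ has the form $p^\top\Phi(\hat\mu-\mu_0)$, so its modulus is at most $P(\zeta+\delta)$. Since $\eta$ interpolates the conjugate signs and $|\eta|\le1-c/2$,

$$|\mu_0|(\mathcal X)-2|\tilde\mu|(\mathcal X)\le\operatorname{Re}\int\eta\,d\mu_0\le|\hat\mu|(\mathcal X)-\frac Q2+P(\zeta+\delta). \tag{13}$$

Optimality of $\hat\mu$ gives

$$|\hat\mu|(\mathcal X)+\frac{\zeta^2}{2\lambda}\le|\mu_0|(\mathcal X)+\frac{\delta^2}{2\lambda}.$$

Add these inequalities and use $2P\zeta\le\zeta^2/(2\lambda)+2\lambda P^2$. The result is

$$\frac Q2+P(\zeta+\delta)\le2|\tilde\mu|(\mathcal X)+\frac{(\delta+2\lambda P)^2}{2\lambda}\lesssim\varepsilon\mathcal E. \tag{14}$$

To bound the transport cost, discard the mass of $|\hat\mu|$ on $F$ and move its mass on $V_j$ to $x_j$. This costs

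$$|\hat\mu|(F)+\sum_j\int_{V_j}d_H(x,x_j)^2\,d|\hat\mu|(x)\le2Q/\varepsilon\lesssim\mathcal E.$$

For the amplitudes, we check that $|\eta_j-\mathbf 1_{V_j}|\le2c/\varepsilon$ everywhere. On $V_j$, Lemma 1 and (2) bound the left side by $c/2+c/\varepsilon_2$. On the other balls it is at most $c/2$, and on $F$ it is at most $1=c/\varepsilon_0$. Also $|\int\eta_j\,d\mu_0-a_j|\le|\tilde\mu|(\mathcal X)$. Hence, by (14),

$$|\hat\mu(V_j)-a_j|\le2Q/\varepsilon+P(\zeta+\delta)+|\tilde\mu|(\mathcal X)\lesssim\mathcal E.\qquad∎$$

### D. Remarks on the statement

**Remark 1 (ordinary derivatives).** In [1], [3], $D_2$ and $D_3$ are ordinary derivatives normalised by $H_x^{-1/2}$. One then also assumes $\|I-H_x^{-1/2}H_{x'}^{1/2}\|\le C_Hd_H(x,x')$ for $d_H(x,x')\le r$. For constant $H$, the two conventions agree.

Otherwise, use Taylor's formula on the segment $x^t=x_j+t(x-x_j)$. This requires $V_j$ to be star-shaped about $x_j$, as it is for the Laplace model on a box. In the definition of $c$, replace $d_H(x,x_j)^2$ by

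$$\varrho(x)=2\int_0^1(1-t)\,\|H_{x^t}^{1/2}(x-x_j)\|^2\,dt.$$

Then (5) and Lemma 1 hold with the same proofs. Comparing $H_{x^t}$ with $H_{x_j}$ gives $d_H(x,x_j)^2\le(1+C_Hr)^4\varrho(x)$. Fact (G2) holds for $\ell=2$ with constant $\|f\|_3+2C_H\|f\|_2$, which affects only the radius of the net. So Theorem 1 holds in this convention too, with $\mathcal E$ multiplied by $(1+C_Hr)^4$ and $N$ by $1+2C_H$.

**Remark 2 (complex kernels).** Let $K$ be complex, with $H_x$ real and $K^{(01)}(x,x)=0$. As in [3, Definition 1], assume that at distances up to $r$,

$$\operatorname{Re}K^{(02)}\preceq-\varepsilon_2I,\qquad\|\operatorname{Im}K^{(02)}\|^2\le\frac{\varepsilon_2(2-\varepsilon_2r^2)}{4r^2}.$$

Taylor's formula for the real and imaginary parts gives $|K(x_j,\cdot)|^2\le1-\frac{11}8c$ on $V_j$. Thus (5) holds with $\frac{11}{16}c$ in place of $c$, and Lemma 1 gives $|\eta|\le1-\frac3{16}c$. The transport bound in (4) follows as before.

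**Remark 3 (the factor $\sqrt s$).** Suppose that $k\le s$ further points $x_i'$ can be added to the spikes with the hypotheses still satisfied. Take

$$\tilde\mu=0,\qquad \mu_1=\frac{\delta}{2\sqrt k}\sum_i\delta_{x_i'},\qquad w=\Phi(\mu_1-\mu_0).$$

By (12) for the new points, $\|w\|\le\delta$ with high probability once the $a_j$ are small enough. The data are then exact measurements of $\mu_1$. Applied to $\mu_1$, (13) and (14) show that $|\hat\mu|$ has mass at least $\sqrt k\,\delta/2-O(\lambda k/\varepsilon)$ within distance $r$ of the new points. All this mass lies more than $r$ from every $x_j$. For large $s$, with $\lambda\sim\delta/\sqrt s$ and $k$ a small multiple of $\varepsilon^2s$, the transport cost in (4) is therefore $\gtrsim r^2\varepsilon\sqrt s\,\delta$.
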